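# Inapproximability of Nash Equilibrium in Games of Common Interest

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for some constant $\epsilon>0$, finding a mixed $\epsilon$-approximate Nash equilibrium of a two-action network coordination game is CLS-complete, where each player's regret is measured against her own stake in the game. The hard instances have unbounded degree, and their stakes span an exponential range; for a polynomial range the problem is easy. The proof uses the recent PCP theorem for PPAD. Without that theorem it gives UEOPL-hardness.

The same results hold for interim $\epsilon$-approximate equilibria of two-player Bayesian games with identical payoffs and a constant number of actions, and for $(1+\epsilon)$-approximate mixed equilibria of congestion games with linear latencies.

## 1 Introduction

Rubinstein [Rub15] showed that a constant error does not make Nash equilibrium tractable. The problem remains PPAD-complete in two-action polymatrix games, and in two-player Bayesian games with a constant number of actions. His games depend on misaligned interests: a player who computes a gate cares about the players who hold its inputs, and they do not care about her. *Does inapproximability survive when everybody wants the same thing?* We study this question in the standard polymatrix model of common interest [CD11].

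**Network coordination games** Players are the vertices of a graph. Every edge $ij$ has a nonnegative matrix $B_{ij}$ and pays $B_{ij}(a_i,a_j)$ to both endpoints. Each player therefore behaves as if she were maximizing the sum over all edges.

**Approximate equilibrium** The *stake* of player $i$ is $W_i=\sum_j\max B_{ij}$. A mixed profile is an $\epsilon$-approximate Nash equilibrium ($\epsilon$-ANE) if no player $i$ can gain more than $\epsilon W_i$ by deviating. After dividing each player's payoffs by her stake, this is the additive notion of [Rub15].

If the stakes are within a polynomial factor of each other, best-response dynamics finds an $\epsilon$-ANE in polynomial time. One might expect to handle general stakes one scale at a time, since a player can ignore neighbors who are much lighter than she is. We show that the general problem is as hard as finding an exact equilibrium.

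### Our results

**Theorem 1.** *There is a constant $\epsilon>0$ for which finding an $\epsilon$-ANE of a two-action network coordination game, with unbounded degree and payoffs given in binary, is* CLS*-complete.*

The hardness proof uses the PCP theorem for PPAD, which was conjectured in [BPR16] and proved in the recent preprint [Ope26]. So do the two corollaries below. Without it, we prove that all three problems are UEOPL-hard (Section 8.3).

The first corollary concerns a team of two players who differ only in their information. As in [Rub15], the equilibrium notion is *interim*: every type must play an $\epsilon$-best response.

**Corollary 1** (Bayesian teams)**.** *There is a constant $\epsilon>0$ for which finding an interim $\epsilon$-approximate Bayesian Nash equilibrium is* CLS*-complete in two-player games with a constant number of actions and identical payoffs in $[0,1]$. The payoff may depend on both types, and the prior may be correlated and have exponentially small entries.*

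In a congestion game, a mixed profile is $(1+\epsilon)$-approximate if each player's expected cost is at most $1+\epsilon$ times that of her best deviation.

**Corollary 2** (Linear congestion games)**.** *There is a constant $\epsilon>0$ for which finding a $(1+\epsilon)$-approximate mixed equilibrium of an explicitly given congestion game with latencies $\ell(x)=cx$, $c\ge0$, is* CLS*-complete. This holds even if each player has two strategies and each resource is available to at most two players.*

We do not estimate the constants, and we leave the bounded-degree case open.

### 1.1 Related works

The class CLS was introduced in [DP11], and it equals $\mathrm{PLS}\cap\mathrm{PPAD}$ [FGHS23]. It captures mixed equilibria of congestion games [BR21] and KKT points of quadratic programs [FGHS24]. Network congestion and coordination games are studied in [APY26]. This line of work concerns exact solutions or very high precision. The constant-error hardness results for polymatrix games [Rub15, DFHM24] use games without a potential.

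For *pure* equilibria of congestion games, Skopalik and Vöcking [SV08] prove PLS-hardness of every approximation factor, using arbitrarily steep latencies. For linear latencies, Caragiannis, Fanelli, Gravin and Skopalik [CFGS11] achieve the factor $2+\epsilon$ by processing one scale at a time, and ask whether $1+\epsilon$ is possible. Corollary 2 rules this out, even for mixed equilibria, unless CLS is solvable in polynomial time.

Our proof borrows several ideas. Hiding unavoidable stationary points inside a second hard instance comes from [FGHS23]. Section 4 uses the purification of [DFHM24] and the averaging of [DGP09, CDT09]. Section 6 follows PCP composition [AS98, ALM+98], with canonical proofs as in [Par21]. The gadget in Section 7 is a constant-precision adaptation of the min-max construction of Bernasconi and Castiglioni [BC26]; see also [BCCH26]. The new parts are the weight amplifier, its use inside PCP composition, and the use of its saddle points as minimizing players.

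## 2 Proof overview

We construct a single potential function, and consider points at which no variable can improve it by much relative to that variable's weight.

Light variables can compute any function of heavy ones, at an exponential loss of weight (Section 4). The difficulty is to carry the answer back up. We do this for answers that can be verified. A *slot* (Section 5) has a register and a level. At level zero, the register is nearly free and copies a lighter input. Raising the level turns on a heavy test of the register and eventually earns a reward. A slot at the top level holds its content firmly enough to drive heavier slots, so a long chain of slots can recover an exponential loss. With such amplifiers we run a binary search on the value of a PLS instance (Section 8).

This plan has two obstacles, both of which are unwanted stationary points.

**Corrupted contents** A register may get stuck at a slightly corrupted encoding. We need a test whose gradient points toward the codeword from every nearby point. Section 6 constructs such tests for all efficiently decodable codes. The construction is recursive: a test for a long code is an average of tests for short codes, and each of these contains its own amplifier.

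**Competing contents** A slot may hold one valid answer while its input offers another, and come to rest at an intermediate level. We do not eliminate these *blocked* slots. Instead, we make the reward a convex function of the level, with a flat bottom. The level of a blocked slot is then stationary only if it behaves as a *minimizer* of any additional term attached to it. We run many chains in parallel and connect them by expanders, so that stopping the signal requires blocking almost an entire layer. To every layer we attach a PPAD-hard min-max problem (Section 7).

Thus either the amplifiers work and we solve the PLS instance, or one fails and we solve the PPAD instance. Sections 9–11 convert the potential into games.

## 3 Preliminaries

### 3.1 The two source problems

In the PLS-complete problem LocalOpt, we are given circuits $\mathrm{Succ}:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^n-1\}$. We must find $u$ with $V(\mathrm{Succ}(u))\le V(u)$.

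In AverageNash, we are given a two-action polymatrix game of bounded degree with payoffs in $[0,1]$. We must find a mixed profile whose average regret is at most $\epsilon_0$.

**Theorem** (PCP for PPAD [Ope26, BPR16])**.** *For some constant $\epsilon_0>0$,* AverageNash *is* PPAD*-hard.*

The theorem of [Ope26] concerns generalized circuits in which a constant fraction of gates may fail. By [BPR16], it is equivalent to the hardness of making all but a $\delta$-fraction of the players $\epsilon$-best respond. Markov's inequality gives the form above.

Since $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$, to prove CLS-hardness it suffices to take one instance of each problem and solve at least one of them.

### 3.2 Formulas and stationary points

All variables range over $[0,1]$. A *formula* is built from variables and the constant $1$ by rational linear combinations and by *gates*, which are continuously differentiable functions. Our gates are piecewise polynomial with rational coefficients.

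The *load* $W_v$ of a variable $v$ is $1$ in the formula $x_v$ and $0$ in every other leaf. It extends by
$$W_v\Big(\sum_j w_jE_j\Big)=\sum_j|w_j|W_v(E_j),\qquad W_v\big(\varphi(E_1,\dots,E_k)\big)=\sum_jW_v(E_j).$$

**Definition 1.** A variable $v$ is *$\epsilon$-stationary* for $E$ at $x$ if
$$(t-x_v)\,\partial_vE(x)\le\epsilon W_v(E)\quad\text{for all }t\in[0,1].$$
A point is $\epsilon$-stationary if all its variables are.

A family of formulas is *bounded* if its gates come from a fixed finite set, and its depth and all its sums $\sum_j|w_j|$ are bounded by a constant. Individual coefficients may be exponentially small. In a bounded family, induction on depth gives
$$|E|=O(1),\qquad |\partial_vE|=O(W_v(E)),\qquad \sum_vW_v(E)=O(1).$$

### 3.3 Codes

A *code* is a nonempty set $C\subseteq\{0,1\}^I$, together with a probability measure $\mu$ on $I$ that has positive rational weights. For $x,x'\in[0,1]^I$, put
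$$d(x,x')=\sum_i\mu_i\big(x_i(1-x'_i)+x'_i(1-x_i)\big).$$
This is the expected Hamming distance between independent random roundings. It is affine in each argument and obeys the triangle inequality. If one argument is Boolean, it is the weighted $\ell_1$ distance. Let $d(x,C)=\min_{c\in C}d(x,c)$.

A *$\beta$-decodable code* is given by $\mu$, a membership circuit, and a circuit $\mathrm{Dec}$ that returns $c$ on every Boolean string within distance $\beta$ of $c\in C$. Its *size* is the length of this description. Distinct codewords are more than $\beta$ apart.

## 4 Computing at a loss of weight

A *rounding* of $X\in[0,1]^n$ is any Boolean string that is $0$ where $X_i\le0.1$ and $1$ where $X_i\ge0.9$.

**Lemma 1.** *Let $f$ be a Boolean circuit, let $X_1,\dots,X_n$ be formulas with values in $[0,1]$, and let $\omega\in(0,1]$. In polynomial time we can construct a formula $\Theta$ on new variables, some designated as outputs, and a number $\omega'=\omega2^{-\mathrm{poly}(|f|)}$, such that:*

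1. *$|\Theta|\le\omega$, and $\Theta$ has total load and total absolute derivative at most $\omega$ in the arguments $X_i$.*
2. *Suppose $\Phi'$ contains no new variables except outputs, and has load and absolute derivative at most $\omega'$ in each output. Suppose the new variables are $\epsilon$-stationary for $\Theta+\Phi'$, with $\epsilon\le10^{-3}$. If $f$ takes the same value $c$ on all roundings of $X$, then each output is within $25\epsilon$ of its bit of $c$.*

*Proof.* We use a sequence of threshold units. The $j$-th unit is a variable $v$ with the term $\omega_v\,v\,(\ell_v-\theta_v)$, where $\omega_v=\omega200^{-j}$, $\theta_v\in[0,1]$, and $\ell_v$ is an average of inputs, earlier units, or their complements. Let $\Theta$ be the sum of these terms, and let $\omega'=\min_v\omega_v/200$. Part 1 is immediate.

All other terms contribute at most $\omega_v/99$ to the load and derivative of $v$. Hence $\ell_v\ge\theta_v+0.1$ forces $v\ge1-25\epsilon$, and $\ell_v\le\theta_v-0.1$ forces $v\le25\epsilon$. Call these values *pure*. Thresholds $3/4$, $1/4$ and $1/2$ implement AND, OR and NOT on pure values.

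Feed any value into two units with thresholds $0.3$ and $0.7$. At least one is pure, and both copy the input if it is at most $0.1$ or at least $0.9$. A binary tree of these pairs turns each $X_i$ into $3n$ values, at most one of which is impure. Run $3n$ copies of $f$ on them. At least $2n$ copies receive a rounding of $X$ and compute $c$. For each output bit, apply a unit with threshold $1/2$ to the average of the copies. ∎

## 5 Recovering the weight

### 5.1 Testers

**Definition 2.** An *$(a,\eta,\epsilon)$-tester* for a code $C$ is a formula $T(x,z)$, with $x\in[0,1]^I$ and $|\partial T/\partial x_i|\le\mu_i$ everywhere, such that the following hold whenever all variables in $z$ are $\epsilon$-stationary for $T$.

- **(T1)** $T\le\eta-a\,d(x,C)$.
- **(T2)** If $c\in C$ and $\delta=d(x,c)\le a$, then $T\ge-\delta-\eta$ and $\nabla_xT\cdot(c-x)\ge a\delta-\eta$.

Decreasing $a$ preserves the definition, and we assume $a\le1$.

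Throughout, $\eta$ is chosen sufficiently small after $a$ and the slot parameters below. The stationarity parameter is chosen last. Constants hidden in $O(\eta)$ depend neither on $\eta$ nor on the instance.

### 5.2 Slots

Fix a code $\Pi$ with a tester $T$ from a bounded family. Fix a subset $I_0$ of its coordinates, and let $d_0$ be the part of the sum $d$ that ranges over $I_0$. The *key* of a codeword is its restriction to $I_0$. Also fix constants $\gamma\in(0,1/4]$ and $\Delta\ge1$.

A *slot network* is an acyclic graph whose nodes, the slots, have positive weights. Each slot has at most $\Delta$ ordered parents, and the total weight of its children is at most $2\Delta$ times its own. A slot may instead have as its only parent a vector $r^0$, called the *source*. All slots read a common *key input* $x\in[0,1]^{I_0}$.

A slot has a *level* $s$, a *register* $r$ indexed by the coordinates of $\Pi$, and its own copy of $z$. Its test is
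$$U=T(r,z)-\tfrac a2\,d_0(r,x).$$
Let $\psi$ be a smooth step that falls from $1$ to $0$ on $[a/4,a/2]$. Let $\chi$ be a smooth step that rises from $0$ to $1$ on $[1-\gamma/2,1-\gamma/4]$. If the parents have levels $s_j$ and registers $r_j$, the slot's *input term* is
$$P=\sum_j\alpha_j\Big(5s\,\psi\big(d(r,r_j)\big)-d(r,r_j)\Big),\qquad \alpha_j=\chi(s_j)\prod_{l<j}\big(1-\chi(s_l)\big).$$
For the source we take $\alpha_1=1$. In all cases $\sum_j\alpha_j\le1$.

When discussing a slot, we divide the potential by that slot's weight. There is then a constant $\Lambda=\Lambda(a,\gamma,\Delta)$ such that:

- the input terms of the slot and its children contribute at most $\Lambda\mu_i$ to $|\partial/\partial r_i|$;
- the input terms of its children contribute at most $\Lambda$ to $|\partial/\partial s|$.

The children contribute nothing to either derivative when $s\le1-\gamma/2$.

Let $g$ be a continuously differentiable convex function with
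$$g'=-2\text{ on }[0,\gamma/2],\qquad g'=0\text{ on }[\gamma,1-\gamma],\qquad g'=\Lambda+4\text{ on }[1-\gamma/2,1].$$
Its maximum on $[0,1]$ is $g(1)$. Set $w=\lceil32(\Lambda+6)/(\gamma a^2)\rceil$ and $s_0=1/(8w)$. The formula of the slot is
$$S=g(s)+w(s+s_0)U+P.$$

Our potentials $\Phi$ consist of the weighted sum of the slot formulas and some further terms. At each slot, the further terms will have these properties: they do not contain $z$, they put bounded total load on $(s,r)$, they contribute $O(\eta)$ to $\|\nabla_r\Phi\|_1$, and they contribute $h\pm O(\eta)$ to $\partial_s\Phi$, where $|h|\le1$.

If the stationarity parameter for $\Phi$ is small enough, every slot is then *settled*. This means that $z$ is $\epsilon$-stationary for $T$, which follows from $s+s_0\ge s_0$, and that
$$(s'-s)\,\partial_s\Phi\le\eta,\qquad\nabla_r\Phi\cdot(r'-r)\le\eta\qquad\text{for all }s',r'.\tag{1}$$

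### 5.3 Full and blocked slots

Let $k\in\{0,1\}^{I_0}$ be at $d_0$-distance at least $a$ from every key other than itself. We call a slot

- *full* if $\chi(s)=1$;
- *pushed* if it has a full parent, or if its parent is the source and $r^0$ is within $O(\eta)$ of a codeword with key $k$;
- *blocked* if it is pushed but not full.

**Lemma 2.** *Suppose that all slots are settled and that $\xi=d_0(x,k)\le1/(10w)$.*

*(a) If $s\ge\gamma/2$, then $r$ is within $O(\eta)$ of a codeword with key $k$, and $|U|\le\xi+O(\eta)$. If $s>1-\gamma/2$, then $s=1-O(\eta)$. In particular, $\chi(s)\in\{0,1\}$ at every slot.*

*(b) A blocked slot has $s\ge\gamma/2$. Its codeword differs from that of its first full parent, or of the source, and*
$$|g'(s)+h|\le w\xi+O(\eta).$$

*Proof.* We have $|\partial U/\partial r_i|\le2\mu_i$. If $\pi$ is a codeword nearest to $r$, then (T1) and the triangle inequality give
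$$U\le\eta-\tfrac a2\big(d(r,\pi)+d_0(\pi,x)\big).\tag{2}$$
If $\pi$ is any codeword with key $k$ and $\delta=d(r,\pi)\le a$, then (T2) gives
$$U\ge-2\delta-\xi-\eta,\qquad\nabla_rU\cdot(\pi-r)\ge\tfrac a2\delta-\eta.\tag{3}$$

(a) If $s\ge\gamma/2$, then $\partial_s\Phi\ge-O(\eta)$ by (1). The terms of $\partial_s\Phi$ other than $wU$ add up to at most $2\Lambda+10+O(\eta)$. By (2) and the choice of $w$, the nearest codeword satisfies $d(r,\pi)+d_0(\pi,x)\le a/4$. Its key is therefore $k$. With $\delta=d(r,\pi)$, (3) gives
$$\nabla_r\Phi\cdot(\pi-r)\ge\Big(\frac{w\gamma a}{4}-\Lambda\Big)\delta-O(\eta)\ge\delta-O(\eta).$$
Hence $\delta=O(\eta)$ by (1), and the bound on $U$ follows from (2) and (3).

If $s>1-\gamma/2$, then $\partial_s\Phi\ge(\Lambda+4)-0.1-1-\Lambda-O(\eta)>1$. So $s=1-O(\eta)$.

(b) By (a), exactly one $\alpha_j$ equals $1$ and the rest vanish. The corresponding $r_j$ is within $O(\eta)$ of a codeword $y$ with key $k$. Since the slot is not full, $s\le1-\gamma/2$ and its children contribute nothing. Put $\delta=d(r,y)$.

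If $\delta\le1/(10w)$, then $\psi(d(r,r_j))=1$, and (3) gives $\partial_s\Phi\ge-2-0.3+5-1-O(\eta)>1$. This contradicts (1), so $\delta>1/(10w)$.

Since $\psi'\le0$, the input term satisfies
$$\nabla_rP\cdot(y-r)=(1-5s\psi')\big(d(r,r_j)-d(y,r_j)\big)\ge\delta-O(\eta).$$
By (1), the test term must contribute at most $-\delta+O(\eta)$ in this direction. If $s\le s_0$, it contributes at least $-4ws_0\delta=-\delta/2$. If $\delta\le a$, it contributes at least $-O(\eta)$ by (3). Both are impossible, so $s>s_0$ and $\delta>a$.

Now $\psi(d(r,r_j))=0$, and $s$ is bounded away from $0$ and $1$. Thus (1) gives
$$|g'(s)+wU+h|=O(\eta).$$
Since $U\le\eta$ and $h\le1$, we cannot have $g'(s)=-2$. Hence $s\ge\gamma/2$, and part (a) completes the proof. The slot's codeword differs from $y$ because $\delta>a$. ∎

The errors in (a) do not depend on the parents, so they do not accumulate along the network.

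## 6 Every decodable code has a tester

**Theorem 2.** *For every $\beta>0$ there is $a>0$ with the following property. For every $\eta>0$ there are $\epsilon>0$ and a polynomial-time algorithm that constructs an $(a,\eta,\epsilon)$-tester for any given $\beta$-decodable code. These testers form a bounded family.*

We say that *codes are testable in time $t(n)$* if this statement holds with running time $O(t(n))$ on codes of size $n$. We first prove it for doubly exponential $t$, and then improve $t$ three times.

### 6.1 From proof codes to testers

A *proof code* for $C$ is a code $\Pi=\{\pi(c):c\in C\}$ on a superset of $I$, such that $\pi(c)$ restricts to $c$ on $I$ and the measure on $I$ is $\lambda\mu$ for a constant $\lambda>0$.

**Lemma 3.** *Let $C$ be $\beta$-decodable. From a circuit for $\pi$ and an $(a,\eta,\epsilon)$-tester for $\Pi$, we can construct in polynomial time an $(a',O(\eta),\epsilon')$-tester for $C$. Here $a'$ depends only on $a,\lambda,\beta$. Bounded families are mapped to bounded families, with a common $\epsilon'$.*

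*Proof.* Assume $a\le\lambda\beta$, and take $I_0=I$, $\gamma=1/4$ and $\Delta=1$. The word $x$ under test is the key input. Form a path of slots $1,\dots,L$ with weights $2^{j-L}$. Its source is the output of the formula $\Theta$ of Lemma 1 for $\pi\circ\mathrm{Dec}$, with input $x$ and $\omega=\eta\min_i\mu_i$. A polynomial $L$ makes the first slot light enough for Lemma 1. Define
$$T'=\frac1{4w}\Big(\Theta+\sum_{j=1}^L2^{j-L}\big(S_j-g(1)-5\big)\Big).$$
The slots contribute at most $\mu_i/2$ to $|\partial T'/\partial x_i|$, and $\Theta$ contributes at most $\eta\mu_i$.

For (T1), inequality (2) gives, for every slot,
$$S_j-g(1)-5\le w(s+s_0)U\le O(\eta)-\tfrac{a\lambda}{16}\,d(x,C).$$

For (T2), suppose $\delta=d(x,c)\le\min\{\beta/10,\,1/(10w)\}$. Every rounding of $x$ is within $10\delta$ of $c$, so the source is within $O(\eta)$ of $\pi(c)$. This is the only codeword with key $c$. By Lemma 2(b) no slot is blocked, so all slots are full and have registers within $O(\eta)$ of $\pi(c)$.

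It follows that $S_j-g(1)-5\ge-2w\delta-O(\eta)$, and hence $T'\ge-\delta-O(\eta)$. Moreover, at every slot the derivative of $-d_0(r,x)$ in the direction $c-x$ is $\lambda\delta\pm O(\eta)$. Thus $\nabla_xT'\cdot(c-x)\ge a\lambda\delta/16-O(\eta)$. ∎

### 6.2 The long code

**Lemma 4.** *Codes are testable in time $2^{2^{O(n)}}$.*

*Proof.* We use the long code [BGS98] as a proof code. The word $\pi(c)$ consists of $b=c$ and the table $A(f)=f(c)$, indexed by all $f:C\to\mathbb F_2$. Each part has measure $1/2$. Let $e_i(c)=c_i$. For uniform $f,f',f''$ and $i\sim\mu$, consider the tests

1. $A(f)+A(f')+A(f+f')=0$;
2. $A(f)+A(f+1)=1$;
3. $A(f)A(f')=A(f'')+A(f''+ff')$;
4. $b_i=A(f)+A(f+e_i)$.

Let $R_t$ be the probability that test $t$ fails when every query is rounded independently at random. Put
$$T=-\tfrac1{10}\Big(R_1+\tfrac1{10}(R_2+R_3+R_4)\Big).$$
There are no variables $z$. Each query to $A$ is uniform, so the derivative bound in Definition 2 holds. Since $T$ vanishes on codewords, this also gives the first half of (T2).

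Let $\delta_A$ and $\delta_b$ be the average errors of the two parts relative to $\pi(c)$. If the three queries of test 1 have errors $u_1,u_2,u_3$, then $R_1=\frac12\big(1-\mathbb E\prod_j(1-2u_j)\big)$. By pairwise independence, the derivative of $-R_1$ toward $\pi(c)$ is
$$3\,\mathbb E\big[u_1(1-2u_2)(1-2u_3)\big]\ge3\delta_A-12\delta_A^2.$$
The eight table queries in the other tests contribute at least $-8\delta_A$ to the derivative of $-(R_2+R_3+R_4)$. The query to $b$ contributes $R_4(b,A)-R_4(c,A)\ge\delta_b-4\delta_A$. For $\delta_A\le1/15$, the derivative of $10T$ is thus at least $\delta_A+\delta_b/10$. This proves (T2).

For (T1), let $R=\sum_tR_t$. We show that $(b,A)$ is within $O(R)$ of a codeword, and may assume that $R$ is below a small constant. Round every entry to its nearest bit. This moves the word by $O(R)$, because a parity test that queries a value $u$ fails with probability at least $\min\{u,1-u\}$. The rounded word fails each test with probability at most $16R$.

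By the linearity theorem of [BLR93], a Boolean table that fails test 1 with probability $\rho$ is $O(\rho)$-close to a linear function $f\mapsto\sum_{c\in C'}f(c)$. Test 2 forces $C'\ne\emptyset$. If $|C'|\ge2$, the two sides of test 3 differ by a nonzero bilinear form, which is nonzero with probability at least $1/4$. Hence $C'=\{c\}$, and test 4 puts $b$ within $O(R)$ of $c$.

Finally, apply Lemma 3. ∎

### 6.3 Composition

We use the low-degree test of [ALM+98] in the following form. There is a constant $\alpha$ such that, if $|\mathbb F|\ge\alpha D^3$ and the restriction of $G:\mathbb F^m\to\mathbb F$ to a random line $t\mapsto u+tv$ has expected distance $\rho$ from polynomials of degree at most $D$, then $G$ is $O(\rho)$-close to a polynomial of total degree at most $D$.

**Lemma 5.** *If codes are testable in time $t(n)$, then they are testable in time $\mathrm{poly}\big(n,\,t(\mathrm{polylog}\,n)\big)$.*

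*Proof.* Let $a_0$ be the constant that the hypothesis gives for $\beta=1/100$, and put $\lambda=a_0/2$. We construct a proof code and a tester for it, and then apply Lemma 3.

**Canonical polynomials** Let $\mathbb F$ have characteristic two and size $q=\mathrm{polylog}\,n$, specified below. Fix $\Omega\subset\mathbb F$ of size $\ell=\lceil\log n\rceil$. Write the membership circuit with NAND gates, and index its wires by points of $\Omega^{m_0}$, where $m_0=O(\log n/\log\log n)$. Impose the following equations on $A:\Omega^{m_0}\to\mathbb F$:

- $A(u)^2+A(u)=0$ for each input $u$;
- $A(u)A(v)+A(v')+1=0$ for each gate with inputs $u,v$ and output $v'$;
- $A(u)=1$ at the circuit's output, and $A(u)=0$ at unused points.

Their solutions correspond bijectively to the words $c\in C$. With $m=3m_0$, they say that
$$Q(u,v,v')=p_1A(u)A(v)+p_2A(v')+p_3$$
vanishes on $\Omega^m$, where $p_1,p_2,p_3$ are explicit functions of $(u,v,v')$. Extend $A$ and the $p_i$ to polynomials of individual degree less than $\ell$.

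Let $Z$ be the monic univariate polynomial whose roots are $\Omega$. Divide successively by $Z(x_1),\dots,Z(x_m)$, as in [BS08]. This shows that $Q$ vanishes on $\Omega^m$ if and only if
$$Q=\sum_{i=1}^mZ(x_i)Q_i,\qquad\deg_{x_j}Q_i<\ell\ \text{ for }j<i.\tag{4}$$
The $Q_i$ are unique, by uniqueness of division.

Let $G_c(x_0,x)$ be the polynomial of degree at most $m$ in $x_0$ whose slices at $m+1$ fixed values of $x_0$ are $A,Q_1,\dots,Q_m$. Its total degree is at most $D=m+2\ell m$, and each $c_i$ is its value at a known point.

Among polynomials of degree at most $D$, the $G_c$ are characterized by the identity in (4) and $O(m^2)$ individual-degree bounds. These include degree zero in the variables that $A$ does not use. Choose one random point of $\mathbb F^{m+1}$. Check the identity there, and check each degree bound by interpolating along the corresponding axis-parallel line. This *verifier* makes $k=O(m^2D)$ queries and always accepts $G_c$. By the Schwartz–Zippel lemma, it rejects every other polynomial of degree at most $D$ with probability at least $1/2$.

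Take $q\ge\max\{\alpha D^3,\,100(k+3)D\}$. By padding $n$, we may also assume that $q$ is large in terms of $\eta$. Note that $q^{m+1}=\mathrm{poly}(n)$.

**The proof code and its views** The word $\pi(c)$ consists of $b=c$, with measure $\lambda\mu$, and the table of $G_c$, with the remaining measure spread uniformly. Each table entry is written as a *block* in the Hadamard code, which has relative distance $1/2$. We use two kinds of local views.

A *line view* consists of the blocks on a random line. Its local code consists of the encodings of univariate polynomials of degree at most $D$.

For a *curve view*, sample $i\sim\mu$ and the verifier's queries. Let $\Gamma_0$ be a curve of degree at most $k$ that passes, at $k+1$ fixed parameters, through these queries and the point holding $c_i$. Let $Z_0$ be the monic polynomial whose roots are those parameters. For uniform $u,v$, put
$$\Gamma(t)=\Gamma_0(t)+Z_0(t)(u+tv).$$
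At the remaining parameters, the points $\Gamma(t)$ are uniform and pairwise independent. The view consists of their blocks, with measure $1-\lambda$, and the bit $b_i$, with measure $\lambda$. Its local codewords encode the polynomials of degree at most $(k+2)D$ whose values at the fixed parameters satisfy the verifier and agree with the bit.

Both local codes have size $\mathrm{polylog}\,n$. They are $1/100$-decodable: decode each block, and then decode the Reed–Solomon code. Give each of the polynomially many views its own $(a_0,\eta,\epsilon)$-tester, and set
$$T=\tfrac13\big(\mathbb E\,T_{\rm line}+\mathbb E\,T_{\rm curve}\big).$$
The derivative bound in Definition 2 holds because $\lambda\le1/2$.

**Property (T2)** Suppose the word is at distance $\delta\le a_0/8$ from $\pi(c)$. Its table has average error at most $2\delta\le a_0/4$. By Chebyshev's inequality, all but an $O(1/q)$ fraction of the views have table error at most $a_0/2$. These views are within $a_0$ of their local codewords, even if their bit is wrong. The other views contribute $O(\eta)$, by the choice of $q$.

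The expected local distance is $\delta$ for curves and at most $2\delta$ for lines. Averaging (T2) gives $T\ge-\delta-O(\eta)$, and a derivative toward $\pi(c)$ of at least $a_0\delta/3-O(\eta)$.

**Property (T1)** Let $\rho$ be the sum, over the two kinds of views, of the expected distance to the local code. Then $T\le\eta-a_0\rho/3$. It remains to find a codeword within $O(\rho)$, and we may assume that $\rho$ is below a small constant.

Replace each block by its nearest Hadamard codeword. This moves the table by at most $\rho$. A block is at distance at least $1/4$ from every other Hadamard codeword, so the decoded table is on average $4\rho$-close to degree $D$ on lines. By the low-degree test, the original table is within $O(\rho)$ of the encoding of a polynomial $G$ of degree at most $D$.

In a curve view, let $\varphi$ be the polynomial of the nearest local codeword. The encodings of $\varphi$ and $G\circ\Gamma$ have expected distance $O(\rho)$. Both polynomials have degree at most $q/100$, so they are equal with probability $1-O(\rho)$. The verifier therefore accepts $G$ with probability greater than $1/2$, and $G=G_c$ for some $c$. When $\varphi=G\circ\Gamma$, the bit of the local codeword is $c_i$. Hence $\lambda\,\mathbb E|b_i-c_i|=O(\rho)$, as required. ∎

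*Proof of Theorem 2.* Start from Lemma 4 and apply Lemma 5 three times. The innermost codes have size $\mathrm{poly}(\log\log\log n)$, and a double exponential of this size is $n^{o(1)}$. ∎

## 7 From PPAD to min-max

The *gap* of a function $H(x,y)$ at a point is
$$\max_{x'}\nabla_xH\cdot(x'-x)+\max_{y'}\nabla_yH\cdot(y-y'),$$
where the maxima range over the unit cubes.

**Lemma 6.** *There is a constant $\epsilon_1>0$ with the following property. From an* AverageNash *instance we can construct, in polynomial time, a formula $H(x,y)$ from a bounded family, with $y\in[0,1]^K$, $|\partial H/\partial y_i|\le1/K$ and $W_{y_i}(H)=O(1/K)$. Every point of gap at most $\epsilon_1$ yields a solution in polynomial time.*

*Proof.* Let the game have $n$ players. Write $\langle p,p'\rangle=\frac1n\sum_ip_ip'_i$, and let $\|\cdot\|$ be the associated norm. Let $F_v(p)\in[-1,1]$ be the advantage of action $1$ over action $0$ for player $v$. The map $F$ is affine, and its Jacobian $J$ has bounded entries and boundedly many nonzeros in each row and column. The average regret of $p$ is $\max_{p'}\langle F(p),p'-p\rangle$.

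Fix a constant $c\ge2+\|J\|$ and put $\zeta=\epsilon_0/(2c)$. Let $\sigma$ and $\tau$ be smooth steps that rise from $0$ to $1$ on $[-\epsilon_0/4,\epsilon_0/4]$ and $[\zeta^2/2,\zeta^2]$, respectively. Choose an integer $N\ge8/\zeta^2$ and a large integer $R$. Then choose $\rho>0$ with
$$\rho\le\epsilon_0/2,\qquad(2RN+1)\rho\le\zeta^2/4.$$

For each player $v$ and each integer $l\in[-RN,RN]$, introduce $x^{v,l},y^{v,l}\in[0,1]^n$. Write $z^{v,l}=x^{v,l}-y^{v,l}$, and define
$$D_v=\frac1N\sum_l\|z^{v,l}\|^2,\qquad p_v=\tau(D_v),\qquad A_v=\frac1N\sum_l\langle F(x^{v,l}),z^{v,l}\rangle.$$
With $\sigma_v=\sigma(F_v(p))$, put
$$H=\frac1n\sum_v\Big(\sigma_vA_v+\frac1N\sum_l\frac lN\|z^{v,l}\|^2\Big).$$
There are $K=n^2(2RN+1)$ variables $y_i$, each of load $O(1/K)$. Scaling $H$ by a constant at the end gives the derivative bound.

Fix a pair $(v,l)$ and drop its superscripts. Up to the factor $1/(nN)$, its gradients with respect to $\langle\cdot,\cdot\rangle$ are
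$$\nabla_x=\sigma_v\big(F(x)+J^\top z\big)+2mz,\qquad\nabla_y=-\sigma_vF(x)-2mz,$$
where
$$m=\frac lN+\nu_v,\qquad\nu_v=\tau'(D_v)\sum_u\sigma'(F_u(p))J_{uv}A_u.$$
Call $v$ *calm* if each of its pairs has gap at most $\rho$ in these units. If $\epsilon_1$ is small enough, all but an $\epsilon_0/2$ fraction of the players are calm and have only calm neighbors.

For a calm $v$, the deviations $x'=y$ and $y'=x$ give
$$2|m|\,\|z\|^2\le\rho+c\sigma_v\|z\|.$$
Thus $\|z\|^2\le\min\{1,\;c^2\sigma_v^2/m^2+\rho/|m|\}$. The values of $m$ are spaced $1/N$ apart, and at most two satisfy $|m|<1/N$. Summing over $l$ has two consequences:

- $D_v=O(1)$, with a constant independent of $R$. By Cauchy–Schwarz, $|A_v|=O(\sqrt R)$.
- If $\sigma_v=0$, then $D_v\le2/N+\zeta^2/4\le\zeta^2/2$, so $p_v=0$.

Now suppose that $v$ and its neighbors are calm. Then $|\nu_v|=O(\sqrt R)\le R-1$ for large $R$, so at least $N$ pairs have $|m|\le1$. Suppose $\sigma_v=1$. If one of these pairs has $\|z\|\le\zeta$, its vector $x$ has average regret at most $\rho+c\zeta\le\epsilon_0$ and is a solution. Otherwise $D_v\ge\zeta^2$, so $p_v=1$.

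Hence, unless some $x^{v,l}$ is a solution, every such player has regret at most $\epsilon_0/4$ at $p$. In that case $p$ is a solution. ∎

## 8 From CLS to stationary points

**Proposition 1.** *There are a bounded family of formulas and a constant $\epsilon>0$ for which finding an $\epsilon$-stationary point is* CLS*-hard.*

Fix instances of LocalOpt and AverageNash, and let $H$ be given by Lemma 6. Let $\mathrm{Enc}$ be a binary error-correcting code for $n$-bit strings that can be encoded, and decoded from a constant fraction of errors, in polynomial time. Define
$$\Pi=\{(\mathrm{Enc}(t),\mathrm{Enc}(u)):V(u)\ge t\},$$
with the uniform measure and with key $\mathrm{Enc}(t)$. Theorem 2 gives a tester for $\Pi$. Decrease $a$ so that distinct strings $\mathrm{Enc}(t)$ are at $d_0$-distance at least $a$.

### 8.1 The amplifier

Let $\gamma=\min\{\epsilon_1,1\}/4$. Take an explicit $\Delta$-regular bipartite expander on $K+K$ vertices in which any two sets of at least $\gamma K$ vertices on opposite sides are joined by an edge. The degree $\Delta$ is a constant.

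An *amplifier of weight $\omega$* has layers $j=1,\dots,L$. Layer $j$ has $K$ slots, each of weight $\omega2^{j-L}/K$. The first layer reads the source, and consecutive layers are joined by the expander. For each layer we add the term
$$\omega2^{j-L}H(x^j,s^j),$$
where $x^j$ consists of new variables and $s^j$ is the vector of levels in that layer. At the $i$-th slot, this term contributes $h=K\,\partial H/\partial y_i\in[-1,1]$.

**Lemma 7.** *Suppose the slots are settled and the variables $x^j$ are $\epsilon$-stationary. Suppose the key input is within $O(\eta)$ of $\mathrm{Enc}(t)$, and the source is within $O(\eta)$ of a codeword with that key. Then either the top layer has a full slot, or some layer yields a solution of the* AverageNash *instance.*

*Proof.* Suppose the top layer has no full slot, and let $j$ be the first layer with fewer than $\gamma K$ full slots. At least $(1-\gamma)K$ of its slots are pushed, either by expansion or because $j=1$. So at least $(1-2\gamma)K$ are blocked.

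At a blocked slot, Lemma 2(b) gives $|g'(s)+h|=O(\eta)$. Unless $|h|=O(\eta)$, it follows that $g'(s)$ and $h$ have opposite signs. Then $h>0$ implies $s<\gamma$, and $h<0$ implies $s>1-\gamma$. In every case
$$\max_{y'\in[0,1]}h\cdot(s-y')\le\gamma+O(\eta).$$
At any other slot this maximum is at most $1$. The $y$-part of the gap of $H(x^j,s^j)$ is therefore at most $3\gamma+O(\eta)$. The $x$-part is $O(\epsilon)$ by stationarity. Lemma 6 applies. ∎

### 8.2 Closing the loop

*Proof of Proposition 1.* We use $n$ amplifiers. Let $b_i=1$ if amplifier $i$ has a full slot in its top layer, and let $b_i=0$ otherwise. Define the $n$-bit numbers
$$t_i=(b_1\cdots b_{i-1}10\cdots0)_2,\qquad b=(b_1\cdots b_n)_2.$$
Let $u$ be the string decoded from the first full top slot of the last amplifier with $b_i=1$. If $b=0$, let $u=0^n$.

The key input of amplifier $1$ is the constant $\mathrm{Enc}(t_1)$. For $2\le i\le n$, a formula $\Theta_i$ from Lemma 1 computes the key input $\mathrm{Enc}(t_i)$ from the values $\chi(s)$ in the top layers of the earlier amplifiers. A final formula $\Theta_{n+1}$ reads the values $\chi(s)$ and the registers in all top layers. It computes
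$$\big(\mathrm{Enc}(b+1\bmod2^n),\ \mathrm{Enc}(\mathrm{Succ}(u))\big),$$
which is the common source of all amplifiers.

**Weights** Give amplifier $1$ the weight $\omega_1=1$. Having chosen $\omega_i$, construct $\Theta_{i+1}$ with parameter $\eta\omega_i/K$. Then choose $\omega_{i+1}\le\omega_i/2$ small enough that amplifier $i+1$ meets the condition of Lemma 1 on its key input. This choice is independent of $L$, because the layer weights form a geometric series. Finally, choose $L$ so large that the first layers meet the condition of Lemma 1 on the source.

Both $L$ and the bit lengths of the weights are polynomial. The circuits contribute $O(\eta)$ to the derivatives of any slot, relative to its weight. The sum of all terms belongs to a bounded family.

**Decoding** Consider an $\epsilon$-stationary point, for a sufficiently small constant $\epsilon$. All slots are settled. If the key inputs of the first $i$ amplifiers are correct up to $O(\eta)$, then Lemma 2(a) makes all their values $\chi(s)$ Boolean. By Lemma 1 the next key input is also correct. By induction, all key inputs are correct.

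Every full register of amplifier $i$ is now within $O(\eta)$ of a codeword with key $\mathrm{Enc}(t_i)$. All its roundings decode to that codeword, so the source is computed correctly as well. The last index $i$ with $b_i=1$ has $t_i=b$, and hence $V(u)\ge b$. This inequality also holds when $b=0$.

If $u$ solves LocalOpt, we are done. Otherwise $V(\mathrm{Succ}(u))\ge b+1$, so $b$ has a zero digit. Let $i$ be the last index with $b_i=0$. Then $t_i=b+1$, and the source is close to a codeword with key $\mathrm{Enc}(t_i)$. Amplifier $i$ has no full top slot, so Lemma 7 gives a solution of AverageNash. We find it by checking the candidates from every layer. ∎

### 8.3 Without the PCP theorem for PPAD

The following problem is UEOPL-complete [FGMS20]. We are given $\mathrm{Succ}$ and $V$, and call $u$ a *vertex* if $\mathrm{Succ}(u)\ne u$. The string $0^n$ is a vertex of value $0$. We must find two distinct vertices of equal value, or a vertex $u$ such that $\mathrm{Succ}(u)$ is not a vertex of value $V(u)+1$.

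Repeat Section 8.2 with $K=1$, without $H$, and with
$$\Pi=\{(\mathrm{Enc}(V(u)),\mathrm{Enc}(u)):u\text{ is a vertex}\}.$$
The decoded $u$ is a vertex of value $b$. If it is not a solution, the same argument gives an amplifier with a valid source and a top slot that is not full. Its first non-full slot is blocked, and Lemma 2(b) exhibits two distinct vertices of equal value. This proves Proposition 1 with UEOPL in place of CLS. The remaining reductions apply unchanged.

## 9 From stationary points to Nash equilibrium

For a polynomial $P$, let $\|P\|_v$ be the sum of the absolute coefficients of the monomials containing $v$. In this section and the next, stationarity for a polynomial is measured with $\|P\|_v$ as the load.

**Lemma 8.** *For every bounded family and every $\epsilon>0$ there is $\epsilon'>0$ such that finding an $\epsilon$-stationary point reduces to finding an $\epsilon'$-stationary point of a polynomial*
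$$\Psi(x,y)=y^\top Ax+b\cdot x+b'\cdot y-\sum_vM_vx_v^2,\qquad M_v\ge0.$$

*Proof.* Replace each gate of the formula $E$ by a rational polynomial that approximates it and its first derivatives on a sufficiently large box. By induction on depth, sufficiently close approximations give a polynomial $P$ of constant degree $D$ with
$$|\partial_vP-\partial_vE|\le\tfrac\epsilon2W_v(E),\qquad\|P\|_v=O(W_v(E)).$$
We can expand $P$ in polynomial time.

By polarization, a monomial with coefficient $c$ is a sum of $O(1)$ terms $c'\ell^k$. Here $|c'|=O(|c|)$, $k\le D$, and $\ell$ is an average of $j\le D$ of its variables $x_1,\dots,x_j$, with repetitions allowed. With $M=D^2|c'|$,
$$c'\ell^k=\big(c'\ell^k+M\ell^2\big)+\frac M{j^2}\sum_{i<i'}(x_i-x_{i'})^2-\frac Mj\sum_ix_i^2.$$
Keep the last sum. Every other term has the form $f(\ell)$, where $\ell$ is affine with values in $[0,1]$, $f$ is convex there, and $|f'|,f''=O(|c|)$. For a large constant $L$, replace each such term by
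$$f'(0)\ell+\sum_{i=1}^L\Big(f'\big(\tfrac iL\big)-f'\big(\tfrac{i-1}L\big)\Big)\,y_i\Big(\ell-\frac iL\Big),$$
using new variables $y_i$ and omitting zero summands. This defines $\Psi$, and $\|\Psi\|_v=O(\|P\|_v)$ independently of $L$.

If $|\ell-i/L|\ge1/L$, stationarity puts $y_i$ within $O(\epsilon'L)$ of the indicator of $\ell>i/L$. The coefficient of $\ell$ therefore telescopes to $f'(\ell)\pm O(1/L+\epsilon'L)|c|$. Consequently
$$|\partial_v\Psi-\partial_vP|=O(1/L+\epsilon'L)\,\|P\|_v.$$
Choose $L$ large and then $\epsilon'$ small. ∎

*Proof of Theorem 1.* Start with $\Psi$ from Proposition 1 and Lemma 8. Replace each $x_v$ by the average of $L$ copies, expand, and delete the squares of individual copies. The result $Q$ is multilinear and quadratic. For a copy $x_{v,i}$,
$$\partial_{v,i}Q=\frac1L\partial_v\Psi+\frac{2M_vx_{v,i}}{L^2},\qquad\|Q\|_{v,i}\le\frac2L\|\Psi\|_v.$$
Summing over the copies shows that an $\epsilon''$-stationary point of $Q$ gives a $(2\epsilon''+2/L)$-stationary point of $\Psi$. This suffices for a large constant $L$ and a small constant $\epsilon''$.

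Create a two-action player for each variable of $Q$. A monomial $cx_ix_j$ becomes an edge with payoff $c\,a_ia_j+\max\{0,-c\}$. A linear monomial becomes an edge to a new player whose action is irrelevant. The stake of player $i$ is $\|Q\|_i$, and her regret is $\max_t(t-x_i)\partial_iQ$. Hence every $\epsilon''$-ANE is an $\epsilon''$-stationary point of $Q$.

For membership, a local maximum of the total payoff is a pure equilibrium, so the problem is in PLS. It is in PPAD because the game is polymatrix [DGP09]. It is therefore in CLS. ∎

## 10 Bayesian teams

*Proof of Corollary 1.* Start again with $\Psi$. The first player's types are the $x$-variables, and her actions are $\{0,1/L,\dots,1\}$. The second player's types are the $y$-variables, and his actions are $\{0,1\}$.

Each monomial $c\cdot m$ of $\Psi$ specifies a pair of types. If it has no variable on one side, use a fresh dummy type there. Draw this pair with probability proportional to $|c|$. Pay both players $(1+\mathrm{sign}(c)\,m)/2$, where $m$ is evaluated at their actions.

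Take an interim $\epsilon''$-approximate equilibrium, and set each variable to the mean action of its type. Up to an additive constant, type $v$ receives from action $t$ the expected payoff
$$\varphi(t)=\frac{\Psi|_{v=t}}{2\|\Psi\|_v}.$$
This function is concave, with $|\varphi'|,|\varphi''|\le1$. By Jensen's inequality, the mean action $t_0$ maximizes it on $[0,1]$ up to an error $\delta=\epsilon''+1/L$. Moving a $\sqrt\delta$ fraction of the way toward any $t$ shows that $(t-t_0)\varphi'(t_0)\le2\sqrt\delta$. The mean actions are thus $4\sqrt\delta$-stationary for $\Psi$, which proves hardness for suitable constants.

For membership, treating each type as a player gives a network coordination game. ∎

## 11 Linear congestion games

*Proof of Corollary 2.* We reduce from Theorem 1. For an edge $ij$, put $c_{\alpha\beta}=\max B_{ij}-B_{ij}(\alpha,\beta)$. For each pair $(\alpha,\beta)$, create a resource with latency $c_{\alpha\beta}x$. Player $i$ uses it when playing $\alpha$, and player $j$ uses it when playing $\beta$. Add to action $\alpha$ of player $i$ a private resource with coefficient $c_{1-\alpha,0}+c_{1-\alpha,1}$, and do the same for $j$.

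The resources of this edge cost each endpoint
$$\sum_{\alpha,\beta}c_{\alpha\beta}+\max B_{ij}-B_{ij}(a_i,a_j).$$
Gains from deviation are therefore the same in the two games, and player $i$ always pays at most $5W_i$. A $(1+\epsilon/5)$-approximate mixed equilibrium is thus an $\epsilon$-ANE of the coordination game.

For membership, an explicitly given linear congestion game is both a potential game and a polymatrix game. ∎

## References

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[APY26] I. Anagnostides, I. Panageas, and J. Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225, 2026.

[AS98] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 1998.

[BC26] M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. 2026.

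[BCCH26] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

[BGS98] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 1998.

[BLR93] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

[BPR16] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *ITCS*, 2016.

[BR21] Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. In *STOC*, 2021.

[BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.

[CD11] Y. Cai and C. Daskalakis. On minmax theorems for multiplayer games. In *SODA*, 2011.

[CDT09] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

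[CFGS11] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. In *FOCS*, 2011.

[DFHM24] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. *J. ACM*, 2024.

[DGP09] C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.

[DP11] C. Daskalakis and C. Papadimitriou. Continuous local search. In *SODA*, 2011.

[FGHS23] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2023.

[FGHS24] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024.

[FGMS20] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *J. Comput. Syst. Sci.*, 2020.

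[Ope26] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, September 2026.

[Par21] O. Paradise. Smooth and strong PCPs. *Comput. Complex.*, 2021.

[Rub15] A. Rubinstein. Inapproximability of Nash equilibrium. In *STOC*, 2015. arXiv:1405.3322.

[SV08] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. In *STOC*, 2008.
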